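# The critical regularization exponent is five for stable generalized finite element discretization of unconstrained parabolic control on a positively curved interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the cost parameter $\alpha$ may be when a parabolic problem with an unconstrained interface control is approximated by the stable generalized finite element method, the backward Euler scheme and variational discretization. The domain is a square with a uniform mesh, the interface is a smooth closed curve of positive curvature, the coefficient has a fixed nonzero jump, and integrals are exact. Let $h,\Delta t,\alpha\to0$. If $\alpha/h^5\to\infty$, the state error tends to zero for every square integrable target. If $\alpha|\log h|/h^5\to0$, convergence fails, even for a piecewise polynomial target whose exact solution does not depend on $\alpha$. If $\alpha/h^6\to0$, the discrete states converge to the solution of a different problem, in which the state may jump across the interface. No relation between $\Delta t$ and the other parameters is required. The exponent five comes from the distribution of the mesh nodes near the interface.

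## 1 Introduction

This paper concerns the optimal control problem

$$\min_{u\in L^2(\Sigma)} J(y,u)=\frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Gamma u^2\,ds\,dt \tag{1.1}$$

subject to

$$\begin{cases} y_t-\nabla\cdot(\beta\nabla y)=0&\text{in }(\Omega\setminus\Gamma)\times(0,T),\\ [y]_\Gamma=0,\quad[\beta\partial_{\mathbf n}y]_\Gamma=u&\text{on }\Sigma=\Gamma\times(0,T),\\ y=0&\text{on }\partial\Omega\times(0,T),\\ y(0)=0&\text{in }\Omega.\end{cases}\tag{1.2}$$

Throughout, $\Omega=(-1,1)^2$ and $\Gamma\subset\Omega$ is a simple closed $C^\infty$ curve with curvature $\kappa>0$. It encloses $\Omega^-$, its unit normal $\mathbf n$ points into $\Omega^+=\Omega\setminus\overline{\Omega^-}$, and $[y]_\Gamma=y^--y^+$. The coefficient $\beta$ takes fixed positive values $\beta^+\ne\beta^-$ on $\Omega^\pm$.

Zhang, Zhao and Hou [1] discretize such problems by the stable generalized finite element method (SGFEM) [2, 3, 4], the backward Euler scheme and variational discretization [5]. For fixed $\alpha$ they prove an error bound of order $h^{3/2}+\Delta t^{3/4}$. Bounds of order $h^{3/2}$ for elliptic interface control appear in [6, 7].

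The proof in [1] produces a factor $\alpha^{-1/2}$ in the state error. The same factor appears in the quasi-best approximation theory of Gaspoz, Kreuzer, Veeser and Wollner [8]. The bound of [1] is therefore small only when $\alpha\gg h^3+\Delta t^{3/2}$, and even a second order bound with this factor would need $\alpha\gg h^4$. For distributed parabolic control with energy regularization, the optimal coupling of the regularization parameter and $h$ is studied in [9]. For a control on an unfitted interface, we know of no result showing that any coupling is necessary.

We show that a coupling is necessary and determine it up to a logarithm. For the scheme of [1] on uniform meshes, with exact integration and $h,\Delta t,\alpha\to0$, Theorem 4.3 gives the following.

- If $\alpha/h^5\to\infty$, the state error tends to zero for every target.
- If $\alpha|\log h|/h^5\to0$, the state error has a positive lower limit for every target outside a proper closed subspace.
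- If $\alpha/h^6\to0$, the discrete states converge, but their limit is no longer subject to $[y]_\Gamma=0$.

In particular, an estimate $C\alpha^{-\theta}(h^r+\Delta t^s)$ for the state error requires $\theta\ge r/5$, even when the exact solution is piecewise smooth and independent of $\alpha$.

The failure is related to boundary locking on unfitted meshes [10] and to Babuška's plate paradox [11]. Our combination of compactness and recovery sequences follows the pattern used for that paradox by Bartels and Tscherner [12], whose discussion of boundary penalties uses recovery functions with traces of order $h^2$. Here the traces can be reduced to order $h^{5/2}$, and in general not below order $h^{5/2}|\log h|^{-1/2}$. Both bounds depend on the nodes within a distance of about $h^{5/4}$ from $\Gamma$. We group these nodes along rational lines, a standard device in the study of lattice points near curves [14].

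Section 2 introduces the optimality system and the possible limits. Section 3 describes the discretization and the structure of the cut triangles. Section 4 proves the trace bounds and the main theorem. Section 5 gives examples.

## 2 Optimality system

We write $\|\cdot\|_{k,B}$ for the norm of $H^k(B)$ and $\|\cdot\|_{\infty,B}$ for that of $L^\infty(B)$. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle_\Gamma$, and $H=L^2(0,T;L^2(\Omega))$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $h$, $\Delta t$, $\alpha$ and the parameters $\varepsilon,\delta$ below. Constants $C_\varepsilon$ may depend on $\varepsilon$. The mesh size is always sufficiently small.

Let $a(v,w)=\int_\Omega\beta\nabla v\cdot\nabla w\,dx$ on $H_0^1(\Omega)$, and let $\mathcal A$ be the associated self-adjoint operator. By elliptic regularity (see [15]),

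$$D(\mathcal A)=\{p\in H_0^1(\Omega):\ p|_{\Omega^\pm}\in H^2(\Omega^\pm),\ [\beta\partial_{\mathbf n}p]_\Gamma=0\},$$

and $\|\mathcal Ap\|_{0,\Omega}$ is equivalent to the piecewise $H^2$ norm. We call $\beta\partial_{\mathbf n}p\in H^{1/2}(\Gamma)$ the flux of $p$. The operator $\mathcal Lp=-p_t+\mathcal Ap$ is an isomorphism onto $H$ from

$$W=\{p\in L^2(0,T;D(\mathcal A))\cap H^1(0,T;L^2(\Omega)):\ p(T)=0\}.$$

The control-to-state operator $S$ satisfies

$$(Su,\mathcal Lp)_H=\int_0^T\langle u,p\rangle_\Gamma\,dt\qquad\forall p\in W. \tag{2.1}$$

For $y_d\in H$, the solution of (1.1) is therefore characterized by

$$\bar y_\alpha=S\bar u_\alpha,\qquad \mathcal L\bar p_\alpha=\bar y_\alpha-y_d,\qquad \alpha\bar u_\alpha+\bar p_\alpha|_\Sigma=0. \tag{2.2}$$

Define closed subspaces of $W$ by

$$\begin{aligned}W_0&=\{p\in W:\ p|_\Sigma=0\},\\ W_1&=\{p\in W_0:\ \beta\partial_{\mathbf n}p(t)\text{ is constant on }\Gamma\text{ for a.e. }t\},\\ W_2&=\{p\in W_0:\ \beta\partial_{\mathbf n}p=0\text{ on }\Sigma\}.\end{aligned}$$

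Let $\mathcal R_k=(\mathcal LW_k)^\perp\subset H$, so that $\mathcal R_0\subset\mathcal R_1\subset\mathcal R_2$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal R_k$.

Suppose that $y$ is piecewise smooth and satisfies (1.2) except for the interface conditions. Green's formula gives

$$(y,\mathcal Lp)_H=-\int_0^T\langle[y]_\Gamma,\beta\partial_{\mathbf n}p\rangle_\Gamma\,dt\qquad\forall p\in W_0. \tag{2.3}$$

Such a function always lies in $\mathcal R_2$. It lies in $\mathcal R_1$ exactly when its jump has mean zero on $\Gamma$ at all times, and in $\mathcal R_0$ exactly when it has no jump.

**Lemma 2.1.** *As $\alpha\to0$, $\bar y_\alpha\to\Pi_0y_d$ in $H$.*

*Proof.* By (2.1), $\ker S^*=\mathcal LW_0$. Apply the spectral theorem to $\bar y_\alpha=SS^*(\alpha+SS^*)^{-1}y_d$. ∎

Let $d$ be the signed distance to $\Gamma$, positive in $\Omega^+$. It is convex on $\mathbb R^2$ and smooth on the closure of a tubular neighborhood $\mathcal N\Subset\Omega$ of $\Gamma$.

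The meshes below have three edge directions, and $\Gamma$ is tangent to one of these at exactly six points. A closed arc $\gamma\subset\Gamma$ avoiding the six points is called *regular*. We write $\mathcal N_\gamma$ for the part of $\mathcal N$ that projects onto $\gamma$. We use two kinds of *elementary* functions $p\in D(\mathcal A)$:

- (a) $p\in C^\infty(\overline\Omega)\cap H_0^1(\Omega)$ vanishes near $\Gamma$;
- (b) $p=\varphi d/\beta$, where $\varphi$ is smooth and compactly supported in the interior of $\mathcal N_\gamma$ for some regular arc $\gamma$.

**Lemma 2.2.** *The products $\zeta(t)p(x)$, with $\zeta$ smooth, $\zeta(T)=0$ and $p$ elementary, span a dense subspace of $W_0$. Those with $p$ of kind (a) span a dense subspace of $W_2$.*

*Proof.* Multiplication by $\beta$ identifies $D_0=\{p\in D(\mathcal A):p|_\Gamma=0\}$ with the functions in $H^2(\Omega)\cap H_0^1(\Omega)$ that vanish on $\Gamma$. Elements with zero flux are limits of functions of kind (a). Near $\Gamma$ this is the characterization of $H_0^2$ by traces, and near $\partial\Omega$ one uses sine series.

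The fluxes of sums of functions of kind (b) include all smooth functions vanishing near the six points. These are dense in $H^{1/2}(\Gamma)$, as one sees by taking traces of logarithmic cut-offs in $H^1(\mathbb R^2)$. The flux map $D_0\to H^{1/2}(\Gamma)$ has a bounded right inverse, so the elementary functions span a dense subspace of $D_0$.

Finally, extend an element of $W_0$ or $W_2$ by zero for $t>T$ and mollify it in time with a one-sided kernel. The result is smooth in time and vanishes at $T$, so it can be approximated by sums of the stated products. ∎

## 3 The discretization of the optimal control problem

### 3.1 The stable generalized finite element space

Divide $\Omega$ into squares of side $h$, and cut these into closed triangles by diagonals of one fixed direction. Let $I_h$ be the piecewise linear nodal interpolation. A node is *enriched* if it belongs to a triangle meeting $\Gamma$. Put

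$$d_+=\max(d,0),\qquad L=I_hd_+,\qquad F=d_+-L.$$

The space $V_h\subset H_0^1(\Omega)$ of [1, 4] consists of the functions $v=v_h+wF$, where $v_h$ and $w$ are continuous and piecewise linear, $v_h$ vanishes on $\partial\Omega$, and $w$ vanishes at the nodes that are not enriched. Thus

$$v=q+wd_+,\qquad q=I_hv-wL, \tag{3.1}$$

where $q$ is continuous and piecewise quadratic, and $v=q$ on $\Gamma$. We have $h^{-1}|F|+|\nabla F|\lesssim1$. This bound improves to $O(h)$ on triangles in $\mathcal N$ that do not meet $\Gamma$. Let $R_h$ be the $a$-orthogonal projection onto $V_h$.

**Lemma 3.1.** *Let $B$ be a disc of small radius $r$ centered on $\Gamma$. If $v=q+wd_+$ with $q$ quadratic and $w$ affine, then*

$$\|\nabla q\|_{\infty,B}+\|w\|_{\infty,B}\lesssim\min\{r^{-2}\|v\|_{0,B},\ r^{-1}\|\nabla v\|_{0,B}\}.$$

*Proof.* The disc contains two discs of radius $\asymp r$, on which $d<0$ and $d\ge r/4$, respectively. Equivalence of norms for polynomials bounds $q$ using the first disc, and then $w$ using the second. For the gradient bound, subtract the mean of $v$ and apply Poincaré's inequality. ∎

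For $p\in D(\mathcal A)$, let $p^\pm$ be bounded $H^2$ extensions of $p|_{\Omega^\pm}$. Put $b=(p^+-p^-)/d$ in $\mathcal N$, so that $p=p^-+bd_+$. In normal coordinates,

$$b(s,r)=\int_0^1\big(\partial_r(p^+-p^-)\big)(s,\theta r)\,d\theta.$$

Minkowski's inequality gives $\|b\|_{1,\mathcal N}\lesssim\|\mathcal Ap\|_{0,\Omega}$. Moreover,

$$b|_\Gamma=(1/\beta^+-1/\beta^-)\,\beta\partial_{\mathbf n}p. \tag{3.2}$$

For a disc $B$ of radius $10h$ centered on $\Gamma$, let $\bar b_B$ and $\mathbf g_B$ be the means of $b$ and $\nabla p^-$ over $B$. Set

$$N_B=\|p^-\|_{2,B}+\|p^+\|_{2,B}+\|b\|_{1,B}.$$

The approximation result in [1, Lemma 3.1] assumes that $\nabla p$ is bounded on $\Gamma$. We need a version without that assumption.

**Lemma 3.2.** *For $p\in D(\mathcal A)$,*

$$\|\nabla(p-\bar b_Bd_+)-\mathbf g_B\|_{0,B}\lesssim hN_B,\qquad \|p-R_hp\|_{1,\Omega}\lesssim h\|\mathcal Ap\|_{0,\Omega}.$$

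*Proof.* The function $e=p^+-p^--\bar b_Bd=(b-\bar b_B)d$ satisfies $\|e\|_{0,B}\lesssim h^2N_B$ and $\|\nabla^2e\|_{0,B}\lesssim N_B$. By scaling, $\|\nabla e\|_{0,B}+\|e\|_{\infty,B}\lesssim hN_B$. Since $p=p^-+\bar b_Bd_++e1_{\Omega^+}$ and $e|_\Gamma=0$, the first bound follows.

At an enriched node $X$, let $w(X)$ be the mean of $b$ over the disc of radius $h$ about $X$. A triangle $K$ with an enriched vertex lies, together with these discs, in some disc $B$ as above. On $K$,

$$p-I_hp-wF=(1-I_h)p^-+(1-I_h)(e1_{\Omega^+})+(\bar b_B-w)F.$$

If $K$ meets $\Gamma$, then $\|\bar b_B-w\|_{\infty,K}\lesssim N_B$. Otherwise this norm is $O(N_B/h)$ and the improved bound on $F$ applies. In both cases the gradient of the error is $O(hN_B)$ in $L^2(K)$. Use standard interpolation on the other triangles, sum, and apply Céa's lemma. ∎

### 3.2 The cut triangles

Fix a regular arc $\gamma$. We work over a slightly larger regular arc. Of the six edge vectors of the mesh, three have a positive product with $\mathbf n$ there. Label them $he_1$, $he_2$ and $he_3=he_1+he_2$, and put

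$$\mu_k=e_k\cdot\nabla d,\qquad \mu=\mu_1\mu_2\mu_3,\qquad \tau=\mu_2e_1-\mu_1e_2.$$

Since $|\det(e_1,e_2)|=1$, the vector $\tau$ is a unit tangent. Primes on $\Gamma$ denote arclength derivatives in this direction. Fix $\rho_0>0$ with $\mu_1,\mu_2\ge2\rho_0$.

Call a node *positive* if $d>0$ there, and *negative* otherwise. Each mesh line parallel to $e_3$ contains one negative node $A_i$ for which $D_i=A_i+he_3$ is positive. Since $d$ increases along $e_1$ and $e_2$, we can number these nodes so that

$$A_{i+1}-A_i\in\{he_1,-he_2\}.$$

The $i$th *cell* is the parallelogram formed by the triangles

$$K_{2i-1}=\operatorname{conv}\{A_i,A_i+he_2,D_i\},\qquad K_{2i}=\operatorname{conv}\{A_i,A_i+he_1,D_i\}.$$

Its diagonal $A_iD_i$ meets $\Gamma$ at a point $o_i$. The $K_j$ are exactly the triangles with vertices of both signs. They cover the corresponding parts of $\Gamma$ and of the polygon $\Gamma_h=\{I_hd=0\}$.

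The *apex* $X_j$ of $K_j$ is the vertex whose sign differs from that of the other two. It is an endpoint of the diagonal. Put

$$d_j=d(X_j),\qquad \rho_j=|d_j|/h,\qquad E_j=K_j\cap K_{j+1},\qquad \{x_j\}=E_j\cap\Gamma_h.$$

Let $\ell_j$ be the length of the segment $x_{j-1}x_j$, and let $\partial_j$ be the derivative along the unit tangent $\tau+O(h)$ to the level lines of $I_hd$ in $K_j$. We have four facts.

- **(G1)** The endpoints of $E_{2i}$ are $X_{2i}$ and $X_{2i+1}$. Hence $\max(\rho_{2i},\rho_{2i+1})\ge\rho_0$.
- **(G2)** Either $X_{2i-1}=X_{2i}$, or $\rho_{2i-1},\rho_{2i}\ge2\rho_0$.
- **(G3)** $K_j$ contains a disc of radius $\asymp|d_j|$ centered on $\Gamma$.
- **(G4)** $\ell_j\asymp|d_j|$ and $\partial_jL=\nu_j\ell_j/h$, where $\nu_j=(-1)^{j+1}\mu(o_i)+O(h)$ for $j\in\{2i-1,2i\}$.

Fact (G1) follows by inspecting the two possible steps. For (G2), different apexes mean that $A_i+he_1$ and $A_i+he_2$ have different signs. For (G3), center the disc where the median from $X_j$ meets $\Gamma$, and note that $|d|\ge\rho_0h$ at the other end of the median.

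For (G4), let $\lambda$ be the barycentric coordinate of $X_j$. Then $L=d_j\lambda$ if $X_j$ is positive and $L=I_hd-d_j\lambda$ otherwise, so $\partial_jL=|d_j|\partial_j\lambda$. Direct computation gives the following values up to $O(h)$, and (G4) follows.

| Triangle | Apex | $h\,\partial_j\lambda$ | $\ell_j/\lvert d_j\rvert$ |
|---|---|---|---|
| $K_{2i-1}$ | $D_i$ | $\mu_2$ | $1/(\mu_1\mu_3)$ |
| $K_{2i-1}$ | $A_i$ | $\mu_1$ | $1/(\mu_2\mu_3)$ |
| $K_{2i}$ | $D_i$ | $-\mu_1$ | $1/(\mu_2\mu_3)$ |
| $K_{2i}$ | $A_i$ | $-\mu_2$ | $1/(\mu_1\mu_3)$ |

For $v$ as in (3.1), write $w=b_j+c_jI_hd$ on $E_j$, so that $b_j=w(x_j)$. Continuity of $w$ at $X_j$ gives

$$b_j-b_{j-1}=-d_j(c_j-c_{j-1}). \tag{3.3}$$

Since $\partial_j^2q=-2\,\partial_jw\,\partial_jL$, fact (G4) gives

$$\partial_j^2q=-2\nu_j(b_j-b_{j-1})/h. \tag{3.4}$$

**Lemma 3.3.** *For a regular arc $\gamma$ and $v\in V_h$, we have $\|\nabla v\|_{0,\mathcal N_\gamma}\lesssim h^{-1}\|v\|_{0,\Omega}$.*

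*Proof.* It suffices to show that $\|\nabla v\|_{\infty,K}\lesssim M_K:=h^{-2}\|v\|_{0,\omega_K}$, where $\omega_K$ is the union of the triangles touching $K$. If all vertices of $K$ are negative, then $F=0$ on $K$. If $K=K_j$ with $\rho_j\ge\rho_0$, then Lemma 3.1 and (G3) bound both $\nabla v$ and $w$ by a multiple of $h^{-2}\|v\|_{0,K}$.

Two cases remain. If $K=K_j$ with $\rho_j<\rho_0$, let $X=X_j$. By (G1) and the previous case, $|w(X)|\lesssim M_K$. If all vertices are positive, let $X$ be the vertex where $d$ is largest. Then $d>0$ on every triangle containing $X$, so $w(X)=0$. After subtracting $w(X)F$ from $v|_K$, we may assume $w(X)=0$ in both cases.

Put $\Phi=-L$ if $K$ has a positive apex, and $\Phi=d-L$ otherwise. Then $F=\Phi$ on $K$, except, when $K=K_j$, in a corner within distance $O(|d_j|)$ of $X$, where $F-\Phi=\pm d$. The rest of $K$ contains a disc of radius $\asymp h$.

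Let $\Theta=\|\nabla\Phi\|_{\infty,K}$. Since $\Phi$ vanishes at a vertex, $|\Phi|\lesssim h\Theta$. In particular $|d_j|=|\Phi(X)|\lesssim h\Theta$ when $K=K_j$. The quadratic Taylor polynomial $\Phi_2$ of $\Phi$ at $X$ satisfies

$$\|\nabla(\Phi-\Phi_2)\|_{\infty,K}\lesssim h\Theta,$$

because either $\Phi$ is affine, or $|\nabla^2\Phi|=|\nabla^2d|\gtrsim1$ and hence $\Theta\gtrsim h$.

The product of a nonzero linear form and a nonconstant polynomial is not affine. By compactness and scaling, the $L^2$ distance on the disc from $w\Phi_2$ to the affine functions is therefore $\gtrsim h^3|\nabla w|\Theta$. The Taylor remainder contributes $O(h^4|\nabla w|\Theta)$. Hence $h|\nabla w|\Theta\lesssim M_K$, and

$$h^{-1}|wF|+|\nabla(wF)|\lesssim h|\nabla w|\Theta\lesssim M_K\quad\text{on }K.$$

The usual inverse inequality for the affine function $v-wF$ completes the proof. ∎

### 3.3 The fully discrete problem

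Let $t_n=n\Delta t$, $t_M=T$ and $I_n=(t_{n-1},t_n]$. The discrete state $S_hu$ equals $Y^n\in V_h$ on $I_n$, where $Y^0=0$ and

$$(Y^n-Y^{n-1},v)+\Delta t\,a(Y^n,v)=\int_{I_n}\langle u,v\rangle_\Gamma\,dt\qquad\forall v\in V_h. \tag{3.5}$$

Let $U_h$ minimize $J(S_hu,u)$ over $L^2(\Sigma)$. The optimal discrete state is

$$Y_h=S_hU_h=G_hy_d,\qquad G_h=S_hS_h^*(\alpha+S_hS_h^*)^{-1}.$$

The operator $G_h$ is self-adjoint and $0\le G_h\le I$. Testing the optimality condition with $U_h$ gives

$$\|Y_h\|_H^2\le(Y_h,y_d)_H,\qquad 2J(Y_h,U_h)=(y_d-Y_h,y_d)_H\le\|y_d\|_H^2. \tag{3.6}$$

As in [1], $\alpha U_h+P_h|_\Sigma=0$, where $P_h=P^{n-1}\in V_h$ on $I_n$, $P^M=0$, and

$$(P^{n-1}-P^n,v)+\Delta t\,a(P^{n-1},v)=\int_{I_n}(Y_h-y_d,v)\,dt\qquad\forall v\in V_h. \tag{3.7}$$

In particular,

$$\|P_h\|_{L^2(\Sigma)}=\alpha\|U_h\|_{L^2(\Sigma)}\le\sqrt\alpha\,\|y_d\|_H. \tag{3.8}$$

**Lemma 3.4.** *Let $h,\Delta t,\alpha\to0$. Then $P_h=R_hp_h$ with $p_h$ bounded in $L^2(0,T;D(\mathcal A))$. Along a subsequence, $p_h\rightharpoonup p\in W_0$ in this space and $Y_h-y_d\rightharpoonup\mathcal Lp$ in $H$.*

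*Proof.* Let $\widehat P_h$ be the piecewise linear interpolant in time of the $P^n$. Let $f_h$ be the piecewise time average of $Y_h-y_d$. Testing (3.7) with $P^{n-1}-P^n$ and summing, as in [1, Lemma 3.2], gives $\|\partial_t\widehat P_h\|_H\le\|f_h\|_H\le\|y_d\|_H$.

Thus $p_h=\mathcal A^{-1}(f_h+\partial_t\widehat P_h)$ is bounded and $P_h=R_hp_h$. By Lemma 3.2, $P_h-p_h\to0$ in $L^2(0,T;H^1(\Omega))$. Also $\widehat P_h-P_h\to0$ in $H$ and $\widehat P_h(T)=0$. Passing to weak limits gives $p\in W$ and $Y_h-y_d\rightharpoonup\mathcal Lp$. Finally, (3.8) gives $p|_\Sigma=0$. ∎

## 4 Error analysis for vanishing regularization

### 4.1 Nodes near the interface

We use van der Corput's theorem [13, 14]: if a convex domain has a smooth boundary whose radius of curvature is everywhere $\asymp R\ge1$, then the number of integer points in it differs from its area by $O(R^{2/3})$.

Apply this to the domains bounded by the curves $d=\pm2\delta h$, rescaled by $1/h$. For $\delta\ge h^{1/3}$ it gives the first bound below, and dyadic summation gives the second:

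$$\#\{j:\rho_j\le\delta\}\lesssim\delta/h,\qquad \sum_{\rho_j>\delta}\rho_j^{-k}\lesssim h^{-1}\delta^{1-k}\quad(k=4,5). \tag{4.1}$$

**Lemma 4.1.** *Let $h^{1/3}\le\delta\le\rho_0$. There are numbers $\chi_i$ with $|\chi_i|\le\delta h$ such that $\chi_i=d_j$ whenever $j\in\{2i-1,2i\}$ and $\rho_j\le\delta$, and*

$$\sum_i|\chi_{i+1}-\chi_i|^2\lesssim h\delta^4|\log h|.$$

*Proof.* The prescribed values are consistent by (G2). Interpolate them linearly in $i$ and extend by constants at the ends. If no value is prescribed, take $\chi_i=0$. Two consecutive prescribed cells, with apexes $X$ and $X'$, contribute

$$O\big(h\,|d(X)-d(X')|^2/|X-X'|\big).$$

There are $O(\delta/h)$ pairs with $|X-X'|>h/\delta$. Together they contribute $O(h\delta^4)$.

Every other pair lies on a line of nodes with a primitive direction $m\in\mathbb Z^2$, where $|m|\le1/\delta$. The mean value theorem gives

$$|m\cdot\nabla d(X)|\le2\delta+O(|m|h/\delta)\lesssim\delta.$$

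So $X$ projects onto one of at most two arcs of length $O(\delta/|m|)$ on which $|m\cdot\mathbf n|\lesssim\delta$. Along $\Gamma$, the function $\det(m,x)$ changes at the rate $|m\cdot\mathbf n|$. It therefore varies by $O(\delta^2/|m|)$ on each arc, and projecting $X$ changes it by at most $|m|\delta h\le h$. Its values on distinct lines of nodes differ by at least $h$. Since $\delta^2/|m|\ge h$, only $O(\delta^2/(h|m|))$ lines of direction $m$ occur.

On one line the segments $XX'$ do not overlap, because the cell index is an affine function of the apex. Since $d$ is convex, its truncation to $[-\delta h,\delta h]$ has total variation at most $4\delta h$ on the line. The line thus contributes $O(\delta^2h^2/|m|)$. The total is

$$\lesssim h\delta^4\sum_{0<|m|\le1/\delta}|m|^{-2}\lesssim h\delta^4|\log h|.\qquad∎$$

### 4.2 Lower bounds for discrete traces

**Theorem 4.1.** *Let $p\in D(\mathcal A)$, and let $b$ be as in (3.2).*

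*(i) Let $\psi$ be smooth and supported in the interior of a regular arc, and let $0<\varepsilon<1$. For $h\le h_0(\varepsilon,\psi)$,*

$$\Big|\int_\Gamma b\,\psi'\,ds\Big|\le C_\psi\Big(\varepsilon\|\mathcal Ap\|_{0,\Omega}+\varepsilon^{-1}h^{-5/2}|\log h|^{1/2}\|R_hp\|_{0,\Gamma}\Big).$$

*(ii) For every real number $a_*$,*

$$|a_*|\lesssim\|\partial_{\mathbf n}p^--a_*\|_{0,\Gamma}+h^{1/2}\|\mathcal Ap\|_{0,\Omega}+h^{-3}\|R_hp\|_{0,\Gamma}.$$

*Proof.* Normalize $\|\mathcal Ap\|_{0,\Omega}=1$, and write $v=R_hp$ as in (3.1).

*Step 1: local estimates.* Let $B_i$ be the disc of radius $10h$ about $o_i$, with means $\bar b_i$ and $\mathbf g_i$. Put

$$N_i=N_{B_i}+h^{-1}\|\nabla(p-v)\|_{0,B_i},\qquad a_i=\mathbf n(o_i)\cdot\mathbf g_i.$$

Lemma 3.2 and the trace and Poincaré inequalities give

$$\begin{gathered}\sum_iN_i^2\lesssim1,\qquad h|\mathbf g_i|\lesssim N_i,\qquad \sum_ih|\mathbf g_i|\lesssim1,\\ \|b-\bar b_i\|_{0,\Gamma\cap B_i}+\|\nabla p^--\mathbf g_i\|_{0,\Gamma\cap B_i}\lesssim h^{1/2}N_i.\end{gathered}\tag{4.2}$$

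Let $K_j\subset B_i$ with $\rho_j>0$, and put $\mathsf H_j=\nabla^2q|_{K_j}$. Apply Lemma 3.1 to $v-\mathbf g_i\cdot x-\bar b_id_+$ on the disc from (G3). Extending a bound for an affine function from this disc to $K_j$ costs a factor $O(1/\rho_j)$. Hence

$$\|\nabla q-\mathbf g_i\|_{\infty,K_j}+h|\mathsf H_j|+\|w-\bar b_i\|_{\infty,K_j}\lesssim\rho_j^{-2}N_i. \tag{4.3}$$

By (G1), this implies

$$|b_{2i}-\bar b_i|+h|c_{2i}|\lesssim N_i. \tag{4.4}$$

Along $\Gamma\cap K_j$, the relations $\tau'=-\kappa\mathbf n$ and $\mathbf n'=\kappa\tau$ yield

$$\begin{gathered}v'=\tau\cdot\nabla q,\qquad v''=\mathsf H_j(\tau,\tau)-\kappa\,\mathbf n\cdot\nabla q,\\ v'''=-3\kappa\mathsf H_j(\tau,\mathbf n)-\kappa'\,\mathbf n\cdot\nabla q-\kappa^2\tau\cdot\nabla q.\end{gathered}\tag{4.5}$$

Take a scaled bump function of integral one on an arc of length $\asymp\rho_jh$ in $K_j$. Integration by parts shows that the average of $v^{(k)}$ against it is

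$$O\big((\rho_jh)^{-k-1/2}\|v\|_{0,\Gamma\cap K_j}\big). \tag{4.6}$$

Use this with $k=2$, together with (3.4), (4.2) and (4.3). For $j\in\{2i-1,2i\}$ we obtain

$$b_j-b_{j-1}=(-1)^j\,\frac{\kappa(o_i)}{2\mu(o_i)}\,ha_i+O\big(h\rho_j^{-2}N_i+h^{-3/2}\rho_j^{-5/2}\|v\|_{0,\Gamma\cap K_j}\big). \tag{4.7}$$

*Step 2: proof of (i).* Put $\psi_i=\psi(o_i)$. Split the integral at the points $o_i$, use (4.2) and (4.4), and sum by parts. This gives

$$\int_\Gamma b\psi'\,ds=-\sum_i\psi_i(b_{2i}-b_{2i-2})+O(h^{1/2}).$$

Choose $\delta^4=\varepsilon^2h/|\log h|$ and take $\chi_i$ from Lemma 4.1. By (3.3),

$$b_{2i}-b_{2i-2}=-\chi_i(c_{2i}-c_{2i-2})+\sum_{\substack{j\in\{2i-1,2i\}\\ \rho_j>\delta}}\Big(1-\frac{\chi_i}{d_j}\Big)(b_j-b_{j-1}). \tag{4.8}$$

By another summation by parts, (4.4) and Lemma 4.1, the first term contributes at most

$$\sum_i|c_{2i}|\,|\psi_{i+1}\chi_{i+1}-\psi_i\chi_i|\lesssim h^{-1}\big(h\delta^4|\log h|+h^3\delta^2\big)^{1/2}\lesssim\varepsilon.$$

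Insert (4.7) into the second term of (4.8). If the two triangles of a cell share their apex, their leading terms cancel. Otherwise, by (G2), these terms add up to $O(\delta h|a_i|)$. So all leading terms together contribute $O(\delta)$.

The weights in (4.8) are bounded by $2$. By (4.1) and the Cauchy–Schwarz inequality, the remainders contribute

$$O\big(h^{1/2}\delta^{-3/2}+h^{-2}\delta^{-2}\|v\|_{0,\Gamma}\big).$$

Both $\delta$ and $h^{1/2}\delta^{-3/2}$ tend to zero, and (i) follows.

*Step 3: proof of (ii).* Between two consecutive points of tangency, the function $\mu_1\mu_2\kappa^{-2/3}$ is positive and tends to zero at both ends. We can therefore fix a regular arc on which its derivative does not vanish.

Cell $i$ has the common apex $D_i$ whenever a step $-he_2$ into $A_i$ is followed by a step $he_1$. Runs of equal steps have bounded length, because $|d(A_i)|\lesssim h$. So there are $\gtrsim1/h$ such cells. By (4.1) with a small fixed $\delta$, there remain $\gtrsim1/h$ of them with $\rho_{2i}\gtrsim1$.

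Consider one of these cells. Put $Z_i=N_i+h^{-7/2}\|v\|_{0,\Gamma\cap B_i}$, and evaluate geometric quantities at $o_i$. From (4.3), (4.5) and (4.6) with $k=1,2,3$, we get $\tau\cdot\mathbf g_i=O(Z_i)$ and, on both triangles,

$$\mathsf H_j(\tau,\tau)=\kappa a_i+O(Z_i),\qquad \mathsf H_j(\tau,\mathbf n)=-\frac{\kappa'}{3\kappa}a_i+O(Z_i).$$

The values $\mathsf H_j(e_3,e_3)$ agree because $q$ is continuous. These three values determine a symmetric matrix, so $\mathsf H_{2i}-\mathsf H_{2i-1}=O(Z_i)$.

The function $L$ is constant along $e_2$ on $K_{2i-1}$ and along $e_1$ on $K_{2i}$. Hence $\mathsf H=\mathsf H_{2i}$ satisfies $\mathsf H(e_k,e_k)=O(Z_i)$ for $k=1,2$. With $\theta_k=e_k\cdot\tau/\mu_k$, this reads

$$\theta_k^2\mathsf H(\tau,\tau)+2\theta_k\mathsf H(\tau,\mathbf n)+\mathsf H(\mathbf n,\mathbf n)=O(Z_i).$$

Subtract the two equations and divide by $\theta_1-\theta_2=1/(\mu_1\mu_2)$. Since $\kappa\theta_k=\mu_k'/\mu_k$, we obtain

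$$a_i\,\big(\log(\mu_1\mu_2\kappa^{-2/3})\big)'=O(Z_i).$$

Thus $|a_i|\lesssim Z_i$. By (4.2),

$$h|a_*|^2\lesssim hZ_i^2+\|\partial_{\mathbf n}p^--a_*\|_{0,\Gamma\cap B_i}^2.$$

Summing over the chosen cells proves (ii). ∎

### 4.3 Discrete functions with small traces

**Theorem 4.2.** *Let $p$ be elementary and $0<\varepsilon<1$. For $h\le h_0(\varepsilon,p)$ there is $v\in V_h$ with*

$$\|v-p\|_{1,\Omega}\lesssim h,\qquad \|v\|_{0,\Gamma}\le C_\varepsilon h^{5/2},\qquad |a(v-p,Y)|\lesssim\sqrt\varepsilon\,\|Y\|_{0,\Omega}\quad\forall Y\in V_h.$$

*The constants depend on $p$. If $p$ is of kind (a), then $v|_\Gamma=0$.*

*Proof.* *Step 1: interpolation.* For kind (b), take $p^\pm=\varphi d/\beta^\pm$, so that $b=(1/\beta^+-1/\beta^-)\varphi$. Let $v^0=I_hp+w^0F$, where $w^0=b$ at the enriched nodes. For kind (a), let $v^0=I_hp$. Freezing $b$ on each triangle, as in Lemma 3.2, gives $|\nabla(v^0-p)|\lesssim h$.

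We use the classical cancellation on uniform meshes [16]. Two triangles sharing a horizontal edge form a parallelogram. If they have no enriched vertex, the horizontal derivative of $Y$ is constant on it. The interpolation error of a quadratic polynomial is even about its center, so the integral of $\nabla(p-I_hp)$ over it is $O(h^4)$. Vertical derivatives are treated in the same way. The remaining triangles have total area $O(h)$. With Lemma 3.3, or the usual inverse inequality for kind (a), we get

$$|a(v^0-p,Y)|\lesssim h^{3/2}\|\nabla Y\|_{0,\operatorname{supp}(v^0-p)}\lesssim h^{1/2}\|Y\|_{0,\Omega}.$$

This settles kind (a). For kind (b), by Lemma 3.3 it suffices to find $z\in V_h$, supported in $\mathcal N_\gamma$, with

$$\|\nabla z\|_{0,\Omega}\lesssim\sqrt\varepsilon\,h,\qquad \|v^0+z\|_{0,\Gamma}\le C_\varepsilon h^{5/2}. \tag{4.9}$$

*Step 2: a family of corrections.* On the cut triangles put $\eta=I_hp-w^0L-p^-$. This function equals $v^0$ on $\Gamma$, vanishes at the nodes, and has bounded second derivatives on each triangle.

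Let $X^\pm$ be the positive and negative endpoints of $E_j$, and let $\lambda^\pm$ be the barycentric coordinates of $x_j$ on this edge. Then

$$|\eta(x_j)|\lesssim h^2\lambda^+\lambda^-,\qquad L(x_j)=\lambda^+d(X^+)=-\lambda^-d(X^-)\asymp h\lambda^+\lambda^-.$$

Hence $\eta(x_j)=-\eta_jL(x_j)$ with $|\eta_j|\lesssim h$, where we take $\eta_j=0$ if $x_j$ is a node.

By (G4), $\partial_j^2\eta=2\nu_j\sigma_j/h+O(h)$ on $K_j$ for $j\in\{2i-1,2i\}$, where

$$\sigma_j=(-1)^jh\,\frac{\nabla^2p^-(\tau,\tau)}{2\mu}(o_i)-\ell_j\,\partial_jw^0.$$

In particular,

$$|\sigma_j|\lesssim h,\qquad |\sigma_{2i-1}+\sigma_{2i}|\lesssim|d_{2i-1}|+|d_{2i}|. \tag{4.10}$$

Given real numbers $\xi_j$, define vectors $\mathbf s_j=(r_j,b_j,hc_j)$, starting from zero at the beginning of $\gamma$, by

$$\mathbf s_j-\mathbf s_{j-1}=\xi_j\big((d_j)_+,\,-d_j,\,h\big)-1_{\{d_j>0\}}(\eta_j-\eta_{j-1})(1,0,0). \tag{4.11}$$

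We will choose the $\xi_j$ so that $\mathbf s_j=0$ near both ends of $\gamma$. Define $z=I_hz+wF$ by the following values at the endpoints of $E_j$, and by zero values at all other nodes:

$$w(X^\pm)=b_j+c_jd(X^\pm),\qquad z(X^-)=r_jd(X^-),\qquad z(X^+)=(r_j+b_j+\eta_j)d(X^+).$$

The edges $E_j$ containing a given node are consecutive, and (4.11) makes their values at that node agree. Thus $z$ is well defined, and

$$\|\nabla z\|_{0,\Omega}^2\lesssim h^2\sum_j(|\mathbf s_j|+h)^2. \tag{4.12}$$

The function $\tilde\eta=\eta+I_hz-wL$ equals $v^0+z$ on $\Gamma$ and vanishes at every $x_j$. By (3.3) and (3.4),

$$\partial_j^2\tilde\eta=2\nu_j(\sigma_j+d_j\xi_j)/h+O(h).$$

Its squared $L^2$ norm on the segment $x_{j-1}x_j$ is therefore $\lesssim\ell_j^5\big(h^{-2}|\sigma_j+d_j\xi_j|^2+h^2\big)$.

A line parallel to $e_3$ meets $\Gamma$ and $\Gamma_h$ at points $O(h^2)$ apart, both lying in one parallelogram $K_{2i}\cup K_{2i+1}$. Moreover, $|\nabla\tilde\eta|\lesssim h+|\mathbf s_{j-1}|+|\mathbf s_j|$ on $K_j$. Consequently,

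$$\|v^0+z\|_{0,\Gamma}^2\lesssim h^6+h^3\sum_j\rho_j^5|\sigma_j+d_j\xi_j|^2+h^5\sum_j|\mathbf s_j|^2. \tag{4.13}$$

The weight $\rho_j^5$ makes it cheap to steer (4.11) at apexes close to $\Gamma$. We now find enough of them.

*Step 3: triples of nodes near $\Gamma$.* Put $\Lambda=\varepsilon h^{-1/2}$ and $Q=\varepsilon h^{-1/4}$, so that

$$Q^2/\Lambda=\varepsilon,\qquad h\Lambda^2=\varepsilon^2,\qquad hQ^2\Lambda=\varepsilon^3.$$

Divide $\gamma$ into arcs of length between $h\Lambda$ and $2h\Lambda$, called *blocks*. Assign cell $i$ to the block containing $o_i$.

For each block, Minkowski's theorem gives a primitive $m\in\mathbb Z^2$ with $|m|\le2Q$ and $|m\cdot\mathbf n|\le1/Q$ at one of its points. Let $\vartheta$ be the maximum of $|m\cdot\mathbf n|$ on the block. Since $(m\cdot\mathbf n)'=\kappa\,m\cdot\tau$, there is a constant $C_1$ with

$$|m|h\Lambda\lesssim\vartheta\le\delta:=C_1/Q.$$

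Furthermore, $|m\cdot\mathbf n|\ge\vartheta/2$ on a subarc of length $\asymp h\Lambda$.

The lines of nodes with direction $m$ cross this subarc at intervals $\asymp h/\vartheta$. As long as such a line stays over the subarc, $d$ changes monotonically from node to node, by steps between $h\vartheta/2$ and $h\vartheta\le h\delta$.

Call the block *exceptional* if $\Lambda\vartheta\le C_2$, where $C_2$ is a large constant. In any other block, a line crossing the middle third of the subarc contains three nodes at which $d/(\delta h)$ lies in

$$[-2,-1],\qquad[1,2],\qquad[3,4],$$

respectively. Indeed, these values are reached within distance $O(\delta|m|h/\vartheta)=O(h/\vartheta)$ of the crossing, and hence over the subarc if $C_2$ is large. For small $h$ the three nodes are apexes. Keeping a fixed fraction of the lines, we obtain $k\asymp\Lambda\vartheta$ triples that occupy disjoint ranges of $O(\delta|m|/\vartheta)$ cells each.

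Choose one triangle at each apex of a triple. Consider the three vectors $((d_j)_+,-d_j,h)$. Add the first coordinate to the second, and divide the coordinates by $\delta h$, $\delta h$ and $h$. The vectors become

$$(0,t_1,1),\quad(t_2,0,1),\quad(t_3,0,1),\qquad t_1,t_2\in[1,2],\quad t_3\in[3,4].$$

Their determinant has modulus at least one. So every $V\in\mathbb R^3$ is a combination of the original vectors with coefficients $O(|V|/(\delta h))$.

For fixed $m$, the set $\{|m\cdot\mathbf n|\le\vartheta\}\subset\Gamma$ has length $O(\vartheta/|m|)$. Order the blocks belonging to $m$ by increasing $\vartheta$. The $l$th of them then has $\vartheta\gtrsim l|m|h\Lambda$. It follows that $l\lesssim\varepsilon^{-3}Q/|m|$ always, and that $l|m|\lesssim\varepsilon^{-2}$ for exceptional blocks. Hence at most $C_\varepsilon$ blocks are exceptional. Summing over $l$ and $m$, and using $\sum_{l\le n}1/l\le2\sqrt n$, we also get

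$$\sum_{\text{blocks}}\frac{|m|}{\vartheta^2}\lesssim\frac{Q}{(h\Lambda)^2},\qquad \sum_{\text{blocks}}\frac1\vartheta\le C_\varepsilon\frac{Q}{h\Lambda}. \tag{4.14}$$

*Step 4: choice of the $\xi_j$.* Write $\xi_j=\xi_j^0+\xi_j^1$, where $\xi_j^0=-\sigma_j/d_j$ if $\rho_j\ge\delta$ and $\xi_j^0=0$ otherwise. By (4.10) and (G2), the increment (4.11) with $\xi_j=\xi_j^0$ is $O(h/\delta)$ over one triangle and $O(h)$ over one cell.

Group each nonexceptional block with the run of exceptional blocks immediately before it. If the group has $n$ blocks, these increments have a sum $V=O(nh\Lambda)$. On each of its $k$ triples, choose the three numbers $\xi_j^1$ to produce the increment $-V/k$. Then

$$|\xi_j^1|\lesssim n/(\delta\vartheta).$$

Set all other $\xi_j^1$ to zero. Now $\mathbf s_j$ vanishes at the end of each group. Since $n\le C_\varepsilon$ and $\varphi$ vanishes near the ends of $\gamma$, it also vanishes near those ends.

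Within a group, $|\mathbf s_j|\lesssim nh\Lambda$, with an additional $O(nh/(\delta\vartheta))$ in the ranges occupied by the triples. The group's contribution to $\sum|\mathbf s_j|^2$ is thus

$$\lesssim n^3h^2\Lambda^3+n^2\frac{h^2\Lambda|m|}{\delta\vartheta^2}.$$

There are at most $C_\varepsilon$ groups with $n>1$, and each contributes at most $C_\varepsilon(h^2\Lambda^3+Q/\Lambda)$, which tends to zero. For the others, use (4.14). For small $h$ this gives

$$\sum_j|\mathbf s_j|^2\lesssim h\Lambda^2+Q^2/\Lambda+o(1)\lesssim\varepsilon.$$

With (4.12), this is the first bound in (4.9).

Finally, $\sigma_j+d_j\xi_j^0=0$ unless $\rho_j<\delta$, and $\xi_j^1=0$ unless $\rho_j\le4\delta$. Therefore

$$h^3\sum_j\rho_j^5|\sigma_j+d_j\xi_j|^2\lesssim h^4\delta^5+h^5\delta^7\sum_j|\xi_j^1|^2\le h^4\delta^5+C_\varepsilon h^5\delta^5\Lambda\sum_{\text{blocks}}\frac1\vartheta.$$

By (4.14), the right side is at most $C_\varepsilon h^4\delta^5Q\le C_\varepsilon h^5$. Now (4.13) gives the second bound in (4.9). ∎

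### 4.4 The threshold

**Theorem 4.3.** *Consider problem (1.1)–(1.2) under the assumptions of Section 1, discretized as in Section 3. Let $y_d\in H$, and let $h,\Delta t,\alpha\to0$ along any sequence.*

*(i) If $\alpha/h^5\to\infty$, then $Y_h\to\Pi_0y_d$ in $H$ and $\|\bar y_\alpha-Y_h\|_H\to0$.*

*(ii) If $\alpha|\log h|/h^5\to0$, then*

$$\liminf\|\bar y_\alpha-Y_h\|_H\ge\|(\Pi_1-\Pi_0)y_d\|_H.$$

*When the right side is positive, $\liminf h^{5/2}\|U_h\|_{L^2(\Sigma)}>0$. When $y_d\in\mathcal R_1$, we have $J(Y_h,U_h)\to0$.*

*(iii) If $\alpha/h^6\to0$, then $Y_h\to\Pi_2y_d$ in $H$ and*

$$\|\bar y_\alpha-Y_h\|_H\to\|(\Pi_2-\Pi_0)y_d\|_H.$$

*Proof.* *Step 1: limits of the adjoint states.* Put $k=0,1,2$ in cases (i), (ii), (iii), respectively. We claim that each limit $p$ in Lemma 3.4 lies in $W_k$. For $k=0$ this is part of that lemma.

For $\zeta\in L^2(0,T)$, the functions $p_h^\zeta=\int_0^T\zeta p_h\,dt$ converge weakly in $D(\mathcal A)$ to $p^\zeta=\int_0^T\zeta p\,dt$. Their fluxes converge strongly in $L^2(\Gamma)$. By (3.8), $\|R_hp_h^\zeta\|_{0,\Gamma}\lesssim\sqrt\alpha$.

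In cases (ii) and (iii), apply Theorem 4.1(i) to $p_h^\zeta$, pass to the limit, and then let $\varepsilon\to0$. By (3.2) and $\beta^+\ne\beta^-$, the flux of $p^\zeta$ is constant on each of the six open arcs between the points of tangency. A step function in $H^{1/2}(\Gamma)$ has no jumps, so the flux is constant on $\Gamma$. In case (iii), Theorem 4.1(ii) with $a_*=\partial_{\mathbf n}(p^\zeta)^-$ shows that this constant is zero. Since $\zeta$ is arbitrary, the claim follows.

If $y_d\in\mathcal R_k$, then (3.6) gives $2J(Y_h,U_h)\to-(\mathcal Lp,y_d)_H=0$ along the subsequence. Every subsequence has a further subsequence of this kind. Hence

$$J(Y_h,U_h)\to0\quad\text{and}\quad G_hy_d\to y_d\qquad\text{for all }y_d\in\mathcal R_k. \tag{4.15}$$

*Step 2: limits of the states.* Let $y_d$ be arbitrary, and let $Y_h\rightharpoonup Y$ along a subsequence. Take $\zeta p$ as in Lemma 2.2 and $v$ from Theorem 4.2. Put $\zeta_h=\zeta(t_{n-1})$ on $I_n$. Testing (3.5) with $\zeta(t_{n-1})v$ and summing by parts gives

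$$\int_0^T\big(-\zeta'(Y_h,v)+\zeta_h\,a(Y_h,v)\big)\,dt=\int_0^T\zeta_h\langle U_h,v\rangle_\Gamma\,dt.$$

Since $a(Y_h,p)=(Y_h,\mathcal Ap)$, Theorem 4.2 yields

$$|(Y,\mathcal L(\zeta p))_H|\lesssim\sqrt\varepsilon+\limsup\|U_h\|_{L^2(\Sigma)}\|v\|_{0,\Gamma}.$$

Let $\varepsilon\to0$ and use Lemma 2.2. We find that

$$Y\in\mathcal R_2\ \text{ always},\qquad Y\in\mathcal R_0\ \text{ if }h^{5/2}\|U_h\|_{L^2(\Sigma)}\to0. \tag{4.16}$$

By (3.8), the last condition holds in case (i). The first inequality in (3.6) now shows that $G_h\to0$ strongly on $\mathcal R_2^\perp$ in all cases, and on $\mathcal R_0^\perp$ in case (i). Together with (4.15) and Lemma 2.1, this proves (i) and (iii).

*Step 3: case (ii).* Since $G_h$ is self-adjoint, (4.15) gives $\Pi_1Y_h\rightharpoonup\Pi_1y_d$. Thus $\Pi_1(Y_h-\bar y_\alpha)\rightharpoonup(\Pi_1-\Pi_0)y_d$, and weak lower semicontinuity gives the lower bound. If $h^{5/2}\|U_h\|_{L^2(\Sigma)}\to0$ along a subsequence, then (4.16) forces $\Pi_1y_d\in\mathcal R_0$, that is, $\Pi_1y_d=\Pi_0y_d$. The last assertion is (4.15). ∎

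**Remark 4.1.** Suppose that source terms and an initial value are added to (1.2), and that the uncontrolled discrete state converges in $H$ to the uncontrolled state $y^\circ$, as in [1, Theorem 3.1]. Since $\|G_h\|\le1$, the statements on the state error remain valid with $y_d-y^\circ$ in place of $y_d$.

## 5 Examples

**Example 1.** Let $T=1$, and let $\Gamma$ be the circle of radius $1/2$ about the origin. We take the adjoint state from [1, Example 1], with zero data and no control constraints:

$$p=\frac{(t-1)(x_1^2+x_2^2-\frac14)(x_1^2-1)(x_2^2-1)}{\beta},\qquad y_d=-\mathcal Lp.$$

The target is continuous and piecewise polynomial. Since $p\in W_0$, system (2.2) has the solution

$$(\bar y_\alpha,\bar u_\alpha,\bar p_\alpha)=(0,0,p)\qquad\text{for every }\alpha>0.$$

The flux of $p$ is $(t-1)(\frac34+x_1^2x_2^2)$, which is not constant on $\Gamma$. Hence $\Pi_0y_d=0$ and $\|\Pi_1y_d\|_H=\operatorname{dist}(\mathcal Lp,\mathcal LW_1)>0$.

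By Theorem 4.3, $Y_h\to0$ when $\alpha/h^5\to\infty$. When $\alpha|\log h|/h^5\to0$, the states stay away from zero and $\|U_h\|_{L^2(\Sigma)}\gtrsim h^{-5/2}$, although the exact control vanishes.

Suppose that this example satisfies

$$\|\bar y_\alpha-Y_h\|_H\le C\alpha^{-\theta}(h^r+\Delta t^s),\qquad r,s>0,$$

with $C$ independent of all sufficiently small $\alpha,h,\Delta t$. Then $\theta\ge r/5$. Otherwise we could take $\alpha=h^\sigma$ with $\sigma>5$ and $\sigma\theta<r$, and $\Delta t^s\le h^r$, contradicting Theorem 4.3(ii). In particular, without control constraints the constant in [1, Theorem 4.3] cannot be $O(\alpha^{-\theta})$ for any $\theta<3/10$.

**Example 2.** Let $\psi\ne0$ be smooth on $\Gamma$ with mean zero, and let $0\ne\zeta\in C_c^\infty(0,T)$. Put $y_d=0$ in $\Omega^+$. In $\Omega^-$, let $y_d$ solve $y_t=\beta^-\Delta y$ with zero initial value and boundary value $\zeta\psi$. By (2.3), $y_d\in\mathcal R_1\setminus\mathcal R_0$. Every control therefore has a true cost

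$$J(Su,u)\ge\tfrac12\|y_d-\Pi_0y_d\|_H^2>0.$$

Nevertheless, if $\alpha|\log h|/h^5\to0$ and $h,\Delta t\to0$, the discrete optimal cost tends to zero. The discrete states converge to this discontinuous target, which solutions of (1.2) cannot approach.

## 6 Conclusion

For unconstrained control on a smooth, positively curved interface, the SGFEM scheme on uniform meshes has critical regularization exponent five. With $\alpha=h^\sigma$ and $h,\Delta t\to0$, the state error tends to zero for all targets when $0<\sigma<5$, and fails to do so for some piecewise smooth targets when $\sigma>5$. For $\sigma>6$ the limit is the projection of the target onto the states with no interface condition.

We have not decided the window $h^5/|\log h|\lesssim\alpha\lesssim h^5$. Nor have we identified the limit for general targets when $h^6\lesssim\alpha\ll h^5/|\log h|$, or proved a rate in Theorem 4.3(i). The failure involves controls of norm $\gtrsim h^{-5/2}$, so the lower bounds do not apply to problems with fixed finite control bounds.
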